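# The Optimal Profit of Bayesian Optimization Under Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When each evaluation has a price $\kappa$, the profit of Bayesian optimization is the value of the final incumbent minus the money spent. We determine the largest expected profit over all sampling and stopping rules, with the exact leading constant as $\kappa\to0$. The result holds on a cube of any dimension, under known heteroscedastic noise. For a Matérn prior with smoothness $\nu>2$, the optimal profit falls short of $\mathbb E\max f$ by $(C_*+o(1))\kappa^{(\nu-1)/(2\nu-1)}$, where $C_*$ is expressed through the best constant in a Gagliardo–Nirenberg inequality. For the squared exponential prior, the shortfall is asymptotic to an explicit multiple of $\sqrt\kappa\,\log(1/\kappa)/\log\log(1/\kappa)$. A cheap pilot search followed by one batch, designed for the gradient at the pilot solution, attains these limits. For Matérn priors we also obtain the exact asymptotic Bayes simple regret under a fixed budget. Finally, if the search stops when the standard or corrected expected improvement falls below $\kappa$, then the expected profit tends to $-\infty$, whatever the sampling rule.

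## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) model to search for

$$x^*=\arg\max_{x\in\mathcal X}f(x)$$

when evaluations of $f$ are expensive. A complete method must also decide when to stop paying for them. Zhou, Ma and Blaschko (2023) assign a price $\kappa$ to each noisy evaluation and score a run of length $\tau$ by

$$\operatorname{profit}(\kappa)=f(x^+)-\kappa\tau,\tag{1}$$

where the incumbent $x^+$ is the sampled point with the largest posterior mean. They correct expected improvement (EI) for the uncertainty in $f(x^+)$, stop when the corrected value falls below $\kappa$, and describe this criterion as profit maximizing.

However, the maximum of the expected profit is the value of a dynamic program whose state is an entire GP posterior. To our knowledge, no published result identifies even the order of its gap to $\mathbb E\max f$ on a continuous domain. We find this gap to first order, including the constant, for the two kernel families that Zhou et al. consider. We also give a policy that attains it.

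The solution builds on their observation that the relevant uncertainty is that of $f(x)-f(x^+)$. Near the incumbent, this uncertainty is described by the posterior covariance $\Sigma$ of the gradient. If $H$ is the negative Hessian, the remaining regret is about $\frac12\operatorname{tr}(H^{-1}\Sigma)$. We prove that the whole dynamic program reduces to buying the best batch of evaluations for this quantity. The same picture explains why the EI threshold fails. It compares $\kappa$ with an improvement that would take many noisy evaluations to realize.

## 2 Related work

The dynamic programming view of BO goes back to Močkus (1975). Asymptotic optimality for a vanishing sampling cost is classical in parametric problems (Chernoff, 1959; Bickel and Yahav, 1968). Weitzman (1979) solved the priced search problem for independent alternatives observed exactly, and Chick and Frazier (2012) studied finitely many noisy alternatives.

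Nguyen et al. (2017) used an EI threshold for termination, and Zhou et al. (2023) interpreted the threshold as a price. For exact observations, Xie et al. (2026) proved that this rule, with a matching acquisition function, does no worse than stopping immediately. Other rules certify a prescribed accuracy without optimizing (1) (Wilson, 2024; Wang, Wang and Wei, 2026).

For smooth GP sample paths, cumulative regret bounds of order $\sqrt T$, up to logarithms, are available (Scarlett, 2018; Iwazaki, 2025; Takeno and Iwazaki, 2026). Converting such a bound into a profit guarantee gives at best a shortfall of order $\kappa^{1/3}$, which is polynomially larger than the optimum found here. Vakili et al. (2021) and Kim, Hong and Lee (2026) bound the regret of the final recommendation for functions in a reproducing kernel Hilbert space (RKHS).

The fixed-budget exponent $1-1/\nu$ is familiar from minimax theory for Hölder functions with a well-conditioned maximum (Chen, 1988; Polyak and Tsybakov, 1990). Belitser, Ghosal and van Zanten (2012) attain the corresponding rate with a pilot estimate and a local second stage, and our policy shares that structure. Our Matérn pilot is a successive elimination scheme in the spirit of Scarlett (2018). The duality in our design lemma is of the type introduced by Elfving (1952) and extended to Bayesian design by Chaloner (1984). Its connection with sharp analytic inequalities parallels Donoho (1994).

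The main contribution of this paper is a pair of matching bounds, with equal constants, over all adaptive policies. They hold in expectation under the full prior, so they account for boundary maxima, flat maxima and near ties.

## 3 Bayesian optimization

### 3.1 Modelling with Gaussian processes

Let $\mathcal X=[0,1]^d$, $f\sim\mathcal{GP}(0,k)$ and $f^*=\max f$. The kernel is Matérn with $\nu>2$, or squared exponential (SE):

$$k(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{|x-x'|}{\ell}\Big)^{\nu}\mathcal B_\nu\Big(\frac{|x-x'|}{\ell}\Big)\qquad\text{or}\qquad k(x,x')=e^{-|x-x'|^2/(2\ell^2)}.$$

Here $\mathcal B_\nu$ is the modified Bessel function of the second kind. We observe $y_t=f(x_t)+\upsilon(x_t)\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables and $\upsilon$ is known, continuous and positive.

Fix $\gamma\in(0,1)$, with $\gamma<\nu-2$ in the Matérn case. We write $\|f\|$ for the $C^{2,\gamma}$ norm, which has Gaussian tails. The RKHS on $\mathcal X$ is $(\mathcal H,\|\cdot\|_k)$. Positive constants $c,C$ depend only on the model and may change between occurrences. We use three standard facts.

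**(F1)** At any finite stopping time the posterior is Gaussian. Its covariance depends only on the *design* $A$, the multiset of sampled points, and has RKHS norm

$$\|u\|_A^2=\|u\|_k^2+\sum_{x\in A}u(x)^2/\upsilon(x)^2 .$$

The posterior variance of a linear functional $\varphi(f)$ is therefore $\sup_{u\in\mathcal H}\varphi(u)^2/\|u\|_A^2$. It can only decrease when points are added.

**(F2)** Consider a centered Gaussian field on a box in $[-1,2]^d$ whose RKHS unit ball is bounded by $b$ in $C^{2,\gamma}$. Its $C^2$ norm exceeds $bt$ with probability at most $Ce^{-ct^2}$, by Dudley's bound and the Borell–TIS inequality.

**(F3)** Fix a sequence that visits every point of a countable dense set infinitely often. The posterior mean $g_n$ from its first $n$ evaluations satisfies $\mathbb E\|f-g_n\|_{C^2}^2\to0$, by martingale convergence in $C^2(\mathcal X)$.

### 3.2 Expected improvement and profit

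Given data $\mathcal D$ with posterior mean $\mu$, the standard and corrected EI are

$$\alpha(x)=\mathbb E[(f(x)-\mu(x^+))_+\mid\mathcal D],\qquad \alpha^C(x)=\mathbb E[(f(x)-f(x^+))_+\mid\mathcal D].$$

A *policy* chooses the queries and the stopping time $\tau$ adaptively. It may randomize and may depend on $\kappa$. If $\mathbb E\tau=\infty$, its expected profit is $-\infty$. The optimal *shortfall* is

$$S(\kappa)=\mathbb Ef^*-\sup_{\text{policies}}\mathbb E\operatorname{profit}(\kappa).$$

In the proofs we allow any data-dependent output $\hat x$ and call $f^*-f(\hat x)+\kappa\tau$ the *loss*. This changes $S(\kappa)$ by at most $\kappa$. Indeed, after one more evaluation at $\hat x$, we have $\mathbb Ef(x^+)=\mathbb E\mu(x^+)\ge\mathbb E\mu(\hat x)=\mathbb Ef(\hat x)$.

## 4 The optimal profit

The maximizer may lie on any face of the cube. For $z\in\mathcal X$, let $J=J(z)=\{j:0<z_j<1\}$ be its set of free coordinates. The *face* of $z$ consists of the points with the same free coordinates and the same values in the other coordinates. Put

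$$\delta(z)=\min_{j\in J}\min(z_j,1-z_j),\qquad K(z)=\{y\in\mathbb R^d:\ y_i\ge0\text{ if }z_i=0,\ \ y_i\le0\text{ if }z_i=1\}.$$

We write $\nabla_J$ for the gradient or Jacobian in the free coordinates. For a symmetric matrix $H$, let $\lambda(H)=\min(1,\lambda_{\min}(H))$. When $J=\emptyset$, we set $\delta=\lambda=1$. Lemma 4 shows that, almost surely, $x^*$ is unique and $H^*=-\nabla^2_{J(x^*)}f(x^*)$ is positive definite.

We now define the rates and constants. Let $L=\log(1/\kappa)$, and let $H$ be a positive definite $J\times J$ matrix.

**Matérn kernel.** Put $a=1-1/\nu$, $r(n)=n^{-a}$ and $s_\kappa=\kappa^{(\nu-1)/(2\nu-1)}$. With $\bar\nu=\nu+d/2$ and the unitary Fourier transform, let

$$[U]^2=b_\nu\int|\omega|^{2\bar\nu}|\hat U(\omega)|^2d\omega,\qquad b_\nu=\frac{\Gamma(\nu)\ell^{2\nu}}{(4\pi)^{d/2}\Gamma(\bar\nu)},$$

$$\Psi(z,H)=\sup_{0\ne U\in C_c^\infty(\mathbb R^d;\mathbb R^J)}\frac{\big(\operatorname{tr}H^{-1/2}\nabla_JU(0)\big)^2}{[U]^2+\sup_{K(z)}|U|^2}.\tag{2}$$

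**SE kernel.** Put $a=1$, $r(n)=n^{-1}(\log n/\log\log n)^2$ and $s_\kappa=\sqrt\kappa\,L/(2\log L)$. With $W(z)=\operatorname{diag}\big((z_j(1-z_j))^{-1/2}\big)_{j\in J}$, let

$$\Psi(z,H)=\max\Big\{\big(\operatorname{tr}H^{-1/2}BW(z)\big)^2:\ B\in\mathbb R^{J\times J},\ |Bv|\le1\ \text{for all }v\in\{\pm1\}^J\Big\}.\tag{3}$$

In both cases $\Psi=0$ if $J=\emptyset$, and $\Psi>0$ otherwise. Set $\theta=a/(1+a)$ and

$$\psi(z,H)=\tfrac12\upsilon(z)^{2a}\Psi(z,H),\qquad G(z,H)=\inf_{t>0}\big(\psi t^{-a}+t\big)=\frac{\psi(z,H)^{1-\theta}}{\theta^\theta(1-\theta)^{1-\theta}}.$$

**Theorem 1.** *For either kernel, the constant $C_*=\mathbb E\,G(x^*,H^*)$ is positive and finite, and*

$$S(\kappa)=(C_*+o(1))\,s_\kappa\qquad(\kappa\to0).$$

*The policy of Section 4.1 attains this limit.*

For example, the Matérn-$\frac52$ kernel gives $S(\kappa)\sim C_*\kappa^{3/8}$ in every dimension. The SE kernel on $[0,1]$ gives

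$$S(\kappa)\sim\sqrt{\frac\kappa2}\;\frac{\log(1/\kappa)}{\log\log(1/\kappa)}\;\mathbb E\left[\frac{\upsilon(x^*)}{\sqrt{|f''(x^*)|\,x^*(1-x^*)}}\,;\ 0<x^*<1\right].$$

The noise enters the limit only through its level at the maximizer. For Matérn priors, the same method solves the fixed-budget problem.

**Theorem 2.** *For the Matérn kernel, $0<\mathbb E\psi(x^*,H^*)<\infty$, and*

$$\inf_{\text{policies with }\tau\le T}\mathbb E[f^*-f(x^+)]=\big(\mathbb E\psi(x^*,H^*)+o(1)\big)\,T^{-(1-1/\nu)}\qquad(T\to\infty).$$

### 4.1 Derivation of the policy

Let $\Sigma_A(z)$ be the posterior covariance of $\nabla_{J(z)}f(z)$ under the design $A$. For a quadratic objective, a Newton step with gradient error $\xi$ loses $\frac12\xi^\top H^{-1}\xi$. This motivates the deterministic design problems

$$D_n(z,H)=\min_{|A|=n}\tfrac12\operatorname{tr}\big(H^{-1}\Sigma_A(z)\big),\qquad G_\kappa(z,H)=\min_{n\ge0}\big(D_n(z,H)+\kappa n\big).\tag{4}$$

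Set $M=\exp(L^{1/3})$, $\eta=\exp(-L^{1/2})$ and $\epsilon^2=Ms_\kappa$. For all fixed $c,C>0$,

$$L^C=o(M^c),\qquad M^C=o(\eta^{-c}),\qquad\eta^{-C}=o(\kappa^{-c}).\tag{5}$$

The policy has three steps.

1. Run the pilot search of Lemma 6, which returns a point $z$ and an estimate $g$ of $f$. Put $J=J(z)$ and $\hat H=-\nabla_J^2g(z)$.
2. If $\min(\lambda(\hat H),\delta(z))<\eta$, output $\hat x=z$.
3. Otherwise, evaluate a batch $A$ attaining $G_\kappa(z,\hat H)$. With the updated posterior mean $\mu$, output $\hat x=z+\hat H^{-1}\nabla_J\mu(z)$, projected onto $\mathcal X$. Only the free coordinates move.

### 4.2 Termination criterion

**Theorem 3.** *Use any sampling rule, and stop only at a time when $\max_x\alpha^C(x)<\kappa$. Then, for small $\kappa$,*

$$\mathbb E\operatorname{profit}(\kappa)\le\begin{cases}-c\,\kappa^{-1/(\nu-1)}&\text{for the Matérn kernel},\\ -c\,(L/\log L)^2&\text{for the SE kernel}.\end{cases}$$

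*With $\alpha$ in place of $\alpha^C$, the bound is $-c/\kappa$ for both kernels.*

Under either threshold, the total spending thus grows without bound as evaluations become cheaper. In contrast, every family of policies with expected loss $(1+o(1))S(\kappa)$ spends

$$\kappa\,\mathbb E\tau\sim\theta S(\kappa).$$

To see this, use the same policy at the price $b\kappa$. Theorem 1 gives $1+(b-1)\kappa\mathbb E\tau/S(\kappa)\ge b^\theta+o(1)$. Now let $b$ tend to $1$ from each side.

### 4.3 Theoretical properties

We first state the auxiliary results. We then prove the two bounds in Theorem 1, followed by Theorems 2 and 3. Lemmas 4, 5, 6 and 8 are proved in Appendix A.

#### 4.3.1 Auxiliary definitions and lemmas

An event is *overwhelming* if its complement has probability $O(\kappa^p)$ for every $p$. An example is $\{\|f\|\le L\}$. Our policy makes at most $\kappa^{-C}$ evaluations, so by the Cauchy–Schwarz inequality such a complement contributes $o(s_\kappa)$ to its expected loss.

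Two quantities measure how well the maximum is conditioned:

$$\Lambda=\min\Big(1,\inf_{x\ne x^*}\frac{f^*-f(x)}{|x-x^*|^2}\Big),\qquad\Delta=\min\Big(\lambda(H^*),\ \delta(x^*),\ \min_{i\notin J(x^*)}|\partial_if(x^*)|\Big).$$

**Lemma 4.** *Almost surely, $x^*$ is unique and $\Lambda,\Delta>0$. It is an interior point with positive probability. For $p,q\in(0,1]$ and $L\ge1$,*

$$\mathbb P(\Lambda\le p,\ \Delta\le q,\ \|f\|\le L)\le CL^dpq,\qquad\mathbb E\big[\lambda(H^*)^{-1}\delta(x^*)^{-2/3}\big]<\infty.$$

**Lemma 5.** *Let $z'\to z$ within one face, and let $H'\to H\succ0$. Then, jointly with $n\to\infty$ or $\kappa\to0$,*

$$D_n(z',H')/r(n)\to\psi(z,H),\qquad G_\kappa(z',H')/s_\kappa\to G(z,H).$$

*For large $n$ and small $\kappa$, uniformly in $z$ and $H\succ0$,*

$$D_n(z,H)\le\frac{Cr(n)}{\lambda(H)\delta(z)},\qquad G_\kappa(z,H)\le\frac{Cs_\kappa}{(\lambda(H)\delta(z))^{2/3}}.\tag{6}$$

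*For the Matérn kernel, the factor $\delta(z)$ can be omitted.*

These two lemmas show that the constants in Theorems 1 and 2 are positive and finite.

**Lemma 6.** *There is a pilot search that makes at most $\kappa^{-C}$ evaluations, and at most $L^C\epsilon^{-2/a}$ in expectation. With overwhelming probability its output $(z,g)$ satisfies*

$$f^*-f(z)\le\epsilon\min(|z-x^*|,\kappa^c),\qquad|\nabla_{J(z)}f(z)|\le\epsilon,\qquad\|\nabla^2(f-g)(z)\|_{\rm op}\le\kappa^c.\tag{7}$$

Since $\kappa s_\kappa^{-1/a}\le s_\kappa$, the expected cost of the pilot is at most $L^CM^{-1/a}s_\kappa=o(s_\kappa)$. The next lemma shows that its regret $Y=f^*-f(z)$ is negligible on rare events.

**Lemma 7.** *If $\mathbb P(\mathcal E_\kappa)\le L^C\eta$, then $\mathbb E[Y;\mathcal E_\kappa]=o(s_\kappa)$.*

*Proof.* We may assume (7) and $\|f\|\le L$. Put $q=\sqrt\eta$. From $\Lambda|z-x^*|^2\le Y\le\epsilon|z-x^*|$ and $Y\le\epsilon$, we get $Y\le\epsilon^2/\max(\Lambda,\epsilon)$. Summing Lemma 4 over $O(L)$ dyadic values of $p$ shows that $\{\Delta\le q\}$ contributes at most $L^C\epsilon^2q$.

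Now suppose $\Delta>q$. For $x\in\mathcal X$, write $x-x^*=v+w$, where $v$ is the component in the free coordinates of $x^*$. Taylor's formula gives

$$f^*-f(x)\ge q|w|+\tfrac q2|v|^2-2L|w||x-x^*|-L|x-x^*|^{2+\gamma}\ge\tfrac q4|x-x^*|^2$$

whenever $|x-x^*|\le r_0:=(q/4L)^{1/\gamma}$.

If $|z-x^*|\le r_0$, then $Y\le4\epsilon^2/q$. On $\mathcal E_\kappa$ this contributes at most $L^C\epsilon^2q$.

If $|z-x^*|>r_0$, then $Y\le\epsilon\kappa^c$ forces $\Lambda\le\epsilon\kappa^c/r_0^2$. By Lemma 4 this contributes at most $L^C\epsilon^2\kappa^{2c}/r_0^2$.

All three contributions are $o(s_\kappa)$ by (5). ∎

#### 4.3.2 Lower bound for the shortfall

Take any sequence $\kappa\to0$ and policies with expected loss $O(s_\kappa)$. Their outputs satisfy $\hat x\to x^*$ in probability, because $\Lambda>0$.

After each policy stops, reveal $\lceil L\rceil$ fresh evaluations from the sequence in (F3). Let $g$ be the posterior mean from these evaluations alone, and let $\mathcal D$ be all the data. Define $z=\arg\max g$, $J=J(z)$ and $\hat H=-\nabla_J^2g(z)$. Form $\bar x$ from $\hat x$ by replacing the coordinates outside $J$ with those of $z$.

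By (F3), $z\to x^*$ in probability. For $i\notin J(x^*)$ we have $\partial_ig(z)\to\partial_if(x^*)\ne0$, which forces $z_i$ onto the boundary. Hence $z$ and $\bar x$ lie on the face of $x^*$ with probability tending to one, and $(\bar x,\hat H)\to(x^*,H^*)$ in probability.

Let $\mathcal T$ be the $\mathcal D$-measurable event that $J(\bar x)=J$ and $\hat H\succ0$, and put

$$Z=\tfrac12\big|\hat H^{-1/2}\nabla_Jf(\bar x)\big|^2\,\mathbf 1_{\mathcal T}.$$

By (F1), $\mathbb E[Z\mid\mathcal D]\ge D_{\tau+\lceil L\rceil}(\bar x,\hat H)$ on $\mathcal T$. Every Gaussian variable $N$, centered or not, satisfies $\mathbb EN^4\le3(\mathbb EN^2)^2$. Minkowski's inequality therefore gives

$$\mathbb E[Z^2\mid\mathcal D]\le3\,\mathbb E[Z\mid\mathcal D]^2.\tag{8}$$

Fix $\beta\in(0,1)$, and let $\mathcal E=\{f^*-f(\hat x)\ge(1-\beta)Z\}$. Near $x^*$, projection onto its face cannot decrease $f$, because the normal derivatives do not vanish. On the face, with $v=\bar x-x^*$,

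$$f^*-f(\bar x)=\tfrac12v^\top H^*v+o(|v|^2),\qquad\nabla_Jf(\bar x)=-H^*v+o(|v|).$$

Thus $\mathbb P(\mathcal E)\to1$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E[Z\mathbf 1_{\mathcal E}\mid\mathcal D]\ge\Big(1-\sqrt{3\mathbb P(\mathcal E^c\mid\mathcal D)}\Big)_+\mathbb E[Z\mid\mathcal D].$$

The definition (4) now gives

$$\mathbb E[f^*-f(\hat x)\mid\mathcal D]+\kappa(\tau+\lceil L\rceil)\ge(1-\beta)\Big(1-\sqrt{3\mathbb P(\mathcal E^c\mid\mathcal D)}\Big)_+G_\kappa(\bar x,\hat H)\mathbf 1_{\mathcal T}.$$

By Lemma 5, the right side divided by $s_\kappa$ converges in probability to $(1-\beta)G(x^*,H^*)$. Also $\kappa L=o(s_\kappa)$. Applying Fatou's lemma and letting $\beta\to0$, we obtain

$$\liminf_{\kappa\to0}S(\kappa)/s_\kappa\ge C_*.$$

#### 4.3.3 Upper bound for the shortfall

Consider the policy of Section 4.1, and let $\mathcal P$ be the event that Step 3 is executed. On $\mathcal P$, put

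$$\xi=\nabla_J(f-\mu)(z),\qquad Z=\tfrac12\xi^\top\hat H^{-1}\xi,\qquad u=\hat H^{-1}\nabla_J\mu(z).$$

Given the pilot data, $\xi$ is centered Gaussian with covariance at most $\Sigma_A(z)$. Hence

$$\mathbb E[Z\mid\text{pilot}]+\kappa|A|\le G_\kappa(z,\hat H)\le C\eta^{-4/3}s_\kappa.\tag{9}$$

We work on the overwhelming event where (7) holds, $\|f\|\le L$, and $Z\le L^2G_\kappa(z,\hat H)$ if $\mathcal P$ occurs.

On $\mathcal P$ we then have $|\xi|^2\le2(L+1)Z\le\epsilon^2\eta^{-2}$, so $|u|\le2\epsilon\eta^{-2}<\delta(z)$. Both $z+u$ and $z-u$ lie on the face of $z$, and $\hat x=z+u$. Since $f(z+u)+f(z-u)\ge2f(z)-L|u|^2$ and $f(z-u)\le f^*$,

$$f^*-f(\hat x)\le2Y+4L\epsilon^2\eta^{-4}.\tag{10}$$

This also holds off $\mathcal P$, where $\hat x=z$. Let $\mathcal R=\{\min(\Lambda,\Delta)\ge\eta^5\}$.

*Case 1: $\mathcal R$ fails.* By Lemma 4 this has probability at most $L^C\eta^5$. By (5), (9), (10) and Lemma 7, the regret and the batch cost contribute $o(s_\kappa)$.

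*Case 2: $\mathcal R$ holds.* Now $|z-x^*|\le\epsilon/\Lambda\le\epsilon\eta^{-5}$, so every free coordinate of $x^*$ is free at $z$. For $i\notin J(x^*)$,

$$|\partial_if(z)|\ge\eta^5-L\epsilon\eta^{-5}>\epsilon,$$

so (7) gives $i\notin J(z)$. Thus $z$ and $x^*$ lie on the same face. By (7) and the Hölder continuity of the Hessian,

$$\|\hat H+\nabla_J^2f(x)\|_{\rm op}\le\kappa^c\quad\text{whenever }|x-z|\le2\epsilon\eta^{-5}.\tag{11}$$

In particular, $\lambda(\hat H)\ge\lambda(H^*)/2$ and $\delta(z)\ge\delta(x^*)/2$.

If $\mathcal P$ fails, it follows that $\Delta\le2\eta$. By Lemmas 4 and 7, this contributes $o(s_\kappa)$.

If $\mathcal P$ holds, (11) gives

$$\nabla_Jf(\hat x)=\nabla_Jf(z)-\hat Hu+O(\kappa^c|u|)=\xi+O(\kappa^c\epsilon\eta^{-2}).$$

It also gives $-\nabla_J^2f\succeq(1-\kappa^c/\eta)\hat H$ on the segment from $\hat x$ to $x^*$. Consequently,

$$f^*-f(\hat x)\le\frac{|\hat H^{-1/2}\nabla_Jf(\hat x)|^2}{2(1-\kappa^c/\eta)}\le(1+o(1))Z+o(s_\kappa),$$

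with deterministic error terms.

Combining the two cases with (9), the expected loss is at most

$$(1+o(1))\,\mathbb E[G_\kappa(z,\hat H);\mathcal P]+o(s_\kappa).$$

The part of this expectation outside Case 2 is $o(s_\kappa)$, by (9). In Case 2, (6) bounds $G_\kappa(z,\hat H)/s_\kappa$ by $C(\lambda(H^*)\delta(x^*))^{-2/3}$, which is integrable by Lemma 4. By Lemma 5 the ratio converges in probability to $G(x^*,H^*)$. Dominated convergence bounds the expected loss by $(C_*+o(1))s_\kappa$. This proves Theorem 1. ∎

#### 4.3.4 Simple regret under a fixed budget

For the Matérn kernel, choose $\kappa$ so that $s_\kappa=T^{-a}$.

**Lemma 8.** *The Matérn pilot can be given an abort rule under which it always makes $O(T/L)$ evaluations. The points returned by aborted runs contribute $o(T^{-a})$ to the expected regret.*

*Proof of Theorem 2.* For the lower bound, repeat Section 4.3.2 without the cost term. Since $\tau\le T$, we have $\mathbb E[Z\mid\mathcal D]\ge D_{T+\lceil L\rceil}(\bar x,\hat H)$ on $\mathcal T$. After division by $T^{-a}$, this bound converges in probability to $\psi(x^*,H^*)$.

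For the upper bound, let Step 3 use a design attaining $D_n(z,\hat H)$, where $n=T-\lceil CT/L\rceil$. Section 4.3.3 applies with the cost terms removed and $G_\kappa$ replaced by $D_n$. Indeed, $D_n(z,\hat H)\le Cs_\kappa/\lambda(\hat H)$, so (9) still holds, and the dominating variable $C/\lambda(H^*)$ is integrable. The expected regret is therefore at most $(\mathbb E\psi(x^*,H^*)+o(1))T^{-a}$. The abort rule of Lemma 8 enforces the budget and adds $o(T^{-a})$. ∎

#### 4.3.5 Profit of the threshold criterion

*Proof of Theorem 3.* We may assume $\mathbb E\tau<\infty$. Let $\mathcal D$ and $A$ be the final data and design. For every finite $N\subset\mathcal X$, the stopping condition gives

$$\mathbb E[f^*-f(x^+)]\le\mathbb E\big[f^*-\max_Nf\big]+|N|\kappa.$$

Hence $x^+\to x^*$ in probability, uniformly over the policies considered. By Lemma 4 and Markov's inequality, there are constants $b,C>0$ such that, for small $\kappa$, the event

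$$x^+\in[b,1-b]^d,\qquad\mathbb E[\,\|f\|\mid\mathcal D]\le C$$

has probability at least $b$. On this event, Taylor's formula in each coordinate gives

$$2\kappa\ge\alpha^C(x^++\sqrt\kappa e_i)+\alpha^C(x^+-\sqrt\kappa e_i)\ge\sqrt\kappa\,\mathbb E[\,|\partial_if(x^+)|\mid\mathcal D]-C\kappa.$$

The first absolute moment of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Thus $\operatorname{tr}\Sigma_A(x^+)\le C\kappa$.

By Lemma 5 and compactness, $D_n(z,I)\ge cr(n)$ for all $z\in[b,1-b]^d$ and $n\ge n_0$. Since $D_n$ is nonincreasing, we get $r(\max(\tau,n_0))\le C\kappa$. For small $\kappa$, this means $\tau\ge c\kappa^{-\nu/(\nu-1)}$ for the Matérn kernel and $\tau\ge c\kappa^{-1}(L/\log L)^2$ for the SE kernel. The claim follows from $\mathbb E\operatorname{profit}\le\mathbb Ef^*-\kappa\mathbb E\tau$.

For standard EI, take $u=k(\cdot,x^+)$ in (F1). This gives

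$$2\pi\kappa^2>2\pi\alpha(x^+)^2=\operatorname{Var}(f(x^+)\mid\mathcal D)\ge(1+\tau/\min\upsilon^2)^{-1},$$

so $\tau\ge c\kappa^{-2}$. ∎

## 5 Discussion and Conclusions

We have solved the priced BO problem to first order for SE priors and for Matérn priors with $\nu>2$. Finding the right peak has negligible expected cost. The leading term comes from estimating the gradient at that peak, and one batch does this as well as any fully sequential policy. The Matérn constant (2) is determined by the local geometry. The SE constant (3) depends on the position of the maximizer in the cube, because distant evaluations remain informative about an analytic function.

Theorem 3 shows that correcting EI for the uncertainty of the incumbent does not make the threshold rule profit maximizing. It also shows that the noiseless guarantee of Xie et al. (2026) does not carry over to either noisy version of EI considered here.

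The results assume a known kernel and noise level, and they do not cover $\nu\le2$. The $o(1)$ terms may decay slowly, especially for the SE kernel. We make no claim about performance at moderate prices or about the computational cost of solving (4).

## Appendix A Supplements for Lemmas

### A.1 Proof of Lemma 4

Fix a face $F$ with free coordinates $J$, and let $p_J$ be the density of $\nabla_Jf(x)$ at zero. By stationarity it does not depend on $x$. For every measurable $w\ge0$, the Kac–Rice identity (see Azaïs and Wschebor, 2009) reads

$$\mathbb E\sum_{x\in F:\,\nabla_Jf(x)=0}w(x,f)=p_J\int_F\mathbb E\big[|\det\nabla_J^2f(x)|\,w(x,f)\ \big|\ \nabla_Jf(x)=0\big]dx.\tag{12}$$

For a vertex, both sides are $\mathbb Ew(x,f)$.

Here is why (12) holds for $C^2$ paths and general weights. The space $\mathcal H$ is dense in $C^1(\mathcal X)$, by the descriptions in Section A.2. Choose $u_j\in\mathcal H$, $j\in J$, close enough to the coordinate functions that $B(x)=(\partial_iu_j(x))_{i,j\in J}$ is always invertible. Write $f=f_0+\sum_j\zeta_ju_j$, where $\zeta$ is a nondegenerate Gaussian vector independent of $f_0$. Then $\nabla_Jf(x)=0$ exactly when $\zeta=-B(x)^{-1}\nabla_Jf_0(x)$. At such a point, this $C^1$ function of $x$ has absolute Jacobian $|\det\nabla_J^2f(x)|/|\det B(x)|$. Apply the area formula given $f_0$, with the density of $\zeta$ as a weight, and then average over $f_0$. This yields (12).

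For fixed $x$, decompose

$$f=f(x)\,k(\cdot,x)+f_1.\tag{13}$$

The standard normal variable $f(x)$ is independent of $f_1$, and $\nabla f(x)=\nabla f_1(x)$. Both kernels satisfy

$$c|x-y|^2\le1-k(x,y)\le C|x-y|^2\qquad(x,y\in\mathcal X).\tag{14}$$

Put $\Lambda_x=\inf_{y\ne x}(f(x)-f(y))/|x-y|^2$. With $f_1$ fixed, increasing $f(x)$ by $t$ increases $\Lambda_x$ by at least $ct$. Therefore

$$\mathbb P(0\le\Lambda_x\le p\mid f_1)\le Cp.\tag{15}$$

Apply (12) to global maximizers, which are the points with $\Lambda_x\ge0$. Taking $p=0$ shows that every maximizer has $\Lambda_x>0$ almost surely. This proves uniqueness and $\Lambda>0$.

On $\{\|f\|\le L\}$, the determinant in (12) is at most $L^d$. The condition $\Delta\le q$ can hold in three ways, and each supplies a factor $Cq$ in addition to (15).

- If an eigenvalue of $-\nabla_J^2f(x)$ lies in $[0,q]$, the determinant is at most $qL^d$.
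- The set $\{x\in F:\delta(x)\le q\}$ has measure at most $Cq$.
- For $i\notin J$, the event $|\partial_if(x)|\le q$ depends only on $f_1$. Its probability given $\nabla_Jf(x)=0$ is at most $Cq$, because the partial derivatives at $x$ are independent nondegenerate Gaussians.

Summing over faces gives the probability bound. If $p=1$ or $q=1$, the corresponding step is omitted. Letting $q\to0$ shows that $\Delta>0$ almost surely.

For the moment bound, note that $\det H/\lambda(H)\le(1+\|H\|_{\rm op})^d$ for $H\succ0$. The Hessian at $x$ is independent of the gradient there, and $\int_F\delta(x)^{-2/3}dx<\infty$. The bound now follows from (12).

Finally, the law of $f$ has full support in $C(\mathcal X)$, so the maximizer is interior with positive probability. ∎

### A.2 Two approximation estimates

**Matérn kernel.** The RKHS on $\mathbb R^d$ is the Sobolev space $H^{\bar\nu}$, with

$$\|u\|_k^2=b_\nu\int\Theta(\omega)^2|\hat u(\omega)|^2d\omega\ge[u]^2,\qquad\Theta(\omega)=(\ell^{-2}+|\omega|^2)^{\bar\nu/2}.$$

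We identify $u\in\mathcal H$ with its extension of least norm. This extension lies in the closed span of $\{k(\cdot,x):x\in\mathcal X\}$. The seminorm scales as $[u(x+h\,\cdot)]=h^\nu[u]$.

Let $Q=x_Q+[0,h]^d\subset\mathcal X$, and let $N(Q)$ be its regular tensor grid with $\lceil\bar\nu\rceil$ points per axis. Then

$$\|u(x_Q+h\,\cdot)\|_{C^{2,\gamma}([-1,2]^d)}\le C\Big(h^\nu\|u\|_k+\max_{N(Q)}|u|\Big).\tag{16}$$

To see this, apply the Bramble–Hilbert lemma, which is valid for fractional orders (Dupont and Scott, 1980). It approximates the rescaled function within $Ch^\nu[u]$ in $H^{\bar\nu}([-1,2]^d)$ by a polynomial of degree less than $\bar\nu$. Sobolev embedding gives the same error bound in $C^{2,\gamma}$. The polynomial is controlled by its values on the grid.

**SE kernel.** Let $\phi(x)=e^{-|x|^2/(2\ell^2)}$. The functions $\phi(x)x^{\mathbf i}/(\ell^{|\mathbf i|}\sqrt{\mathbf i!})$, indexed by multi-indices $\mathbf i$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006). Truncating at total degree $q$ gives a polynomial $P$ with

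$$\|u-\phi P\|_{C^3(\mathcal X)}\le C^q(q!)^{-1/2}\|u\|_k.\tag{17}$$

Indeed, the Cauchy–Schwarz inequality bounds the tail of the power series by $\|u\|_k\big(\sum_{p>q}(|x|/\ell)^{2p}/p!\big)^{1/2}$. This also holds for complex $x$, so Cauchy's estimates bound the derivatives.

### A.3 Proof of Lemma 5

The case $J=\emptyset$ is trivial, so assume $J\ne\emptyset$.

**Step 1: duality.** For $U\in\mathcal H^J$, put $\varphi(U)=\operatorname{tr}H^{-1/2}\nabla_JU(z)$ and

$$V_n(z,H)=\frac12\sup_{U\ne0}\frac{\varphi(U)^2}{\|U\|_k^2+n\sup_{\mathcal X}|U/\upsilon|^2}.\tag{18}$$

We claim that, uniformly in $z$ and $H$,

$$V_n\le D_n,\qquad D_{n+\lceil\sqrt n\rceil}\le(1+o(1))V_n.\tag{19}$$

Summing (F1) over components gives $\operatorname{tr}(H^{-1}\Sigma_A(z))=\sup_U\varphi(U)^2/\|U\|_A^2$. This proves the first inequality.

For the second, apply the Hahn–Banach and Riesz theorems to the embedding $U\mapsto(U,\sqrt n\,U/\upsilon)$ into $\mathcal H^J\oplus_2C(\mathcal X;\mathbb R^J)$. We obtain a functional $\varphi_0$ on $\mathcal H^J$, a probability measure $\pi$, and a vector function $w$ of constant length $b$, such that

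$$\varphi(U)=\varphi_0(U)+\int\frac{\langle w,U\rangle}{\upsilon}\,d\pi,\qquad\|\varphi_0\|^2+\frac{b^2}n=2V_n.$$

The random vector $H^{-1/2}\nabla_Jf(z)-\int(wf/\upsilon)\,d\pi$ has second moment $\|\varphi_0\|^2$.

Let $g=g_{\lceil\sqrt n\rceil}$ be the estimate from (F3). Evaluate $n$ further points $x_i$, drawn independently from $\pi$, and form

$$\int\frac{wg}{\upsilon}\,d\pi+\frac1n\sum_{i=1}^nw(x_i)\frac{y_i-g(x_i)}{\upsilon(x_i)}.$$

Given $f$ and $g$, this has mean $\int(wf/\upsilon)\,d\pi$ and total variance at most $\frac{b^2}n\big(1+\int(f-g)^2\upsilon^{-2}d\pi\big)$. It therefore estimates $H^{-1/2}\nabla_Jf(z)$ with mean squared error at most $(1+o(1))2V_n$. The posterior mean does at least as well, and some realization of the design does at least as well as the average. This proves (19).

It now suffices to prove the claims about $D_n$ for $V_n$. Call $U$ *feasible* if the denominator in (18) is at most one. Let $(z_n,H_n)\to(z,H)$ within one face.

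**Step 2: the Matérn kernel.** Apply (16) on a cube of side $n^{-1/(2\nu)}$. Every feasible $U$ satisfies

$$\sup_{\mathcal X}|\nabla U|\le Cn^{-a/2}.\tag{20}$$

Hence $V_n\le Cr(n)/\lambda(H)$ uniformly.

Put $h=(\upsilon(z)^2/n)^{1/(2\nu)}$, so that $h^{2\nu-2}=\upsilon(z)^{2a}r(n)$. For a test function $U$ in (2), use $h^\nu U((\cdot-z_n)/h)$ in (18). Its squared RKHS norm is at most

$$b_\nu\int(h^2\ell^{-2}+|\omega|^2)^{\bar\nu}|\hat U|^2\,d\omega\longrightarrow[U]^2.$$

Since $\mathcal X\subset z_n+K(z)$ and $\upsilon$ is continuous, the other term of the denominator is at most $\sup_{K(z)}|U|^2+o(1)$. Thus $\liminf V_n(z_n,H_n)/r(n)\ge\psi(z,H)$. In particular, $\Psi$ is finite.

Conversely, let $u_n$ be feasible for $V_n$. These functions are bounded in norm and tend to zero on $\mathcal X$. Their least-norm extensions therefore tend weakly to zero in $H^{\bar\nu}(\mathbb R^d)$.

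Fix $\beta>0$. Choose a smooth cutoff $0\le\chi\le1$ that equals one near $z$. Take its support in a ball where $\mathcal X$ coincides with $z+K(z)=z_n+K(z)$ and where $\upsilon\le(1+\beta)\upsilon(z)$.

The commutator of the Fourier multiplier $\Theta$ with $\chi$ is compact from $H^{\bar\nu}$ to $L^2$. Indeed, as an operator on $\Theta\hat u$, its kernel is a multiple of $\hat\chi(\omega-\omega')\big(\Theta(\omega)/\Theta(\omega')-1\big)$. This is bounded by $(1+|\omega'|)^{-1}$ times a rapidly decreasing function of $\omega-\omega'$, so the operator is a norm limit of Hilbert–Schmidt operators. It follows that

$$[\chi u_n]\le\|u_n\|_k+o(1).$$

The functions $U_n=h^{-\nu}(\chi u_n)(z_n+h\,\cdot)$ therefore satisfy

$$[U_n]^2+\sup_{K(z)}|U_n|^2\le(1+\beta)^2+o(1).$$

By density and Sobolev embedding, the supremum (2) is unchanged when taken over $H^{\bar\nu}$. Hence

$$\big(\operatorname{tr}H^{-1/2}\nabla_Ju_n(z_n)\big)^2\le\big((1+\beta)^2+o(1)\big)h^{2\nu-2}\Psi(z,H).$$

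By (20), replacing $H$ with $H_n$ on the left changes it by $o(r(n))$. Letting $\beta\to0$ gives the matching upper limit.

**Step 3: the SE kernel.** Put $m=\log n/\log\log n$, and fix a small $\beta>0$. If $q\sim(1\pm\beta)m$, then $q!=n^{1\pm\beta+o(1)}$ and $C^q=n^{o(1)}$.

Let $U$ be feasible, and take $q=\lceil(1+\beta)m\rceil$. By (17), $U=\phi P+o(n^{-1/2})$ in $C^1$, where $P$ is a vector polynomial of total degree at most $q$. Choose a fixed scalar polynomial $P_1$ with $|P_1\upsilon/\phi-1|\le\beta$ on $\mathcal X$. For large $n$,

$$|P_1P|\le(1+2\beta)n^{-1/2}\quad\text{on }\mathcal X.$$

Substitute $x_j=(1-\cos\vartheta_j)/2$, so that $dx_j/d\vartheta_j=\sqrt{x_j(1-x_j)}$. Along a line $\vartheta+tv$ with $v\in\{\pm1\}^J$, the function $P_1P$ is a trigonometric polynomial of degree at most $q+\deg P_1$. Bernstein's inequality bounds its derivative by its degree times its supremum norm. At any $x$ with $J(x)=J$, we obtain

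$$\big|\nabla_J(P_1P)(x)\,W(x)^{-1}v\big|\le(1+C\beta)\,mn^{-1/2}.$$

Moreover, $\nabla_JU=(\phi/P_1)\nabla_J(P_1P)+O(n^{-1/2})$, and $\phi/P_1\le\upsilon/(1-\beta)$. For fixed $\beta$, this gives the uniform bound $V_n(z,H)\le Cr(n)/(\lambda(H)\delta(z))$. Using (3) and letting $\beta\to0$, it also gives $\limsup V_n(z_n,H_n)/r(n)\le\psi(z,H)$.

For the converse, take $q=\lfloor(1-\beta)m\rfloor$, and let $T_q$ be the Chebyshev polynomial. For $j\in J$, put

$$p_j(t)=\pm T_q\big((1-\beta)(2t-1)+b_j\big).$$

Choose the sign and $b_j=O(1/q)$ so that $p_j$ has a zero with positive slope at the $j$th coordinate of $z_n$. For large $n$ we have $|p_j|\le1$ on $[0,1]$. That slope equals $(1+O(\beta))\,m/\sqrt{z_j(1-z_j)}$, where the implied constant depends on $z$.

Let $B$ attain (3), and choose a fixed polynomial $P_2$ with $|\phi P_2/\upsilon-1|\le\beta$. Set

$$U(x)=n^{-1/2}\phi(x)P_2(x)\,B\,\big(p_j(x_j)\big)_{j\in J}.$$

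By convexity, $n\sup|U/\upsilon|^2\le(1+\beta)^2$. The absolute values of the coefficients of $P_2p_j$ sum to at most $C^q$, so

$$\|U\|_k\le n^{-1/2}C^q\sqrt{(q+\deg P_2)!}\longrightarrow0.$$

Finally, $\nabla_JU(z_n)=mn^{-1/2}\upsilon(z)\big(BW(z)+O(\beta)\big)$. Substituting into (18) and letting $\beta\to0$ gives the matching lower limit.

**Step 4: optimizing the batch size.** Put $n_\kappa=s_\kappa/\kappa$. For both kernels, $r(tn_\kappa)/s_\kappa\to t^{-a}$ for every $t>0$. Hence

$$D_{\lfloor tn_\kappa\rfloor}(z',H')/s_\kappa\longrightarrow\psi(z,H)\,t^{-a}.$$

Since $D_n$ is nonincreasing, the convergence is locally uniform in $t$. Small values of $t$ are excluded from the minimum in (4) by monotonicity and $\psi>0$, and large values by their cost. This proves $G_\kappa/s_\kappa\to G$.

For the uniform bound, put $b=1/(\lambda(H)\delta(z))\ge1$ and $n=\lceil b^{2/3}n_\kappa\rceil$. Because $a>1/2$, the function $\sqrt n\,r(n)$ is eventually decreasing. Thus $r(n)\le Cb^{-1/3}s_\kappa$, and $D_n+\kappa n\le Cb^{2/3}s_\kappa$. ∎

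### A.4 Proof of Lemma 6

**Matérn kernel.** Let $\rho$ be the largest number $2^{-j}$ with $2L\rho^{\nu-1}\le\epsilon$. The pilot works with closed dyadic cells of sides $h=1,\frac12,\dots,\rho$. Initially the single cell $\mathcal X$ is active. At level $h$ it does the following.

1. For each active cell $Q$, evaluate every point of $N(Q)$ exactly $\lceil h^{-2\nu}\rceil$ times.
2. Let $g$ be the posterior mean, and let $z_h$ maximize $g$ over the active cells.
3. Keep the active cells with $\max_Qg\ge g(z_h)-4Lh^\nu$. Their children are active at the next level.

It returns $z=z_\rho$ and the last $g$. It makes at most $C\rho^{-d-2\nu}\le\kappa^{-C}$ evaluations.

*Accuracy.* After the evaluations at level $h$, the condition $\|u\|_A\le1$ implies $|u|\le Ch^\nu$ on each active grid. Apply (F1), (16), (F2) and a union bound. With overwhelming probability, at every level,

$$|\nabla^j(f-g)|\le Lh^{\nu-j}\qquad(j=0,1,2)\tag{21}$$

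at all points of $\mathcal X$ within distance $h$ of an active cell. Assume this and $\|f\|\le L$.

We claim that every cell containing a point $x$ with $f(x)\ge f^*-2L\rho^\nu$ is active at its level. This follows by induction. If such a cell is active, then $g(x)\ge f^*-3Lh^\nu\ge g(z_h)-4Lh^\nu$, so it is kept. In particular, $x^*$ always lies in an active cell. Therefore

$$f^*-f(z_h)\le(f-g)(x^*)-(f-g)(z_h)\le2Lh^{\nu-1}\min(|z_h-x^*|,h).\tag{22}$$

The last step uses (21) with $j=1$ if $|z_h-x^*|\le h$, and with $j=0$ otherwise.

At $h=\rho$, this is the first inequality of (7). It also shows that all last-level cells containing $z$ are active. So $z$ is a local maximizer of $g$ on $\mathcal X$, and $\nabla_{J(z)}g(z)=0$. The other two inequalities of (7) follow from (21), since $\nu>2$.

*Cost.* A cell kept at level $h$ contains a point $y$ with $f(y)\ge f^*-6Lh^\nu$. Call a coordinate $i$ *inner* for the cell if its $i$th side avoids $\{0,1\}$. Comparing $f(y)$ with $f(y\pm he_i)$ gives $|\partial_if(y)|\le7Lh$. At the center $x$ of the cell, we thus have

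$$|\partial_if(x)|\le CLh\quad\text{for every inner }i.\tag{23}$$

For a fixed cell with $j$ inner coordinates, (23) has probability at most $(CLh)^j$. There are at most $Ch^{-j}$ such cells. The expected number of kept cells is therefore at most $CL^d$ at each level. The expected number of evaluations is at most $CL^d\rho^{-2\nu}\le L^C\epsilon^{-2/a}$.

**SE kernel.** For $b\in\{\epsilon,\epsilon^{5/4}\}$, let $A_b$ be the tensor Chebyshev grid of degree $q=\lceil L\rceil$, with each point repeated $\lceil L^{C_1}b^{-2}\rceil$ times. If $\|u\|_{A_b}\le1$, then $|u|\le CL^{-C_1/2}b$ on the grid.

The remainder in (17) is smaller than every power of $\kappa$. The logarithmic Lebesgue constant of Chebyshev interpolation and Markov's polynomial inequality then give $\|u\|_{C^3}\le L^{C-C_1/2}b$. Fix $C_1$ so that this is at most $b/L^2$. By (F2), after sampling $A_b$ the posterior mean satisfies $\|f-g\|_{C^2}\le b$ with overwhelming probability.

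The pilot first samples $A_\epsilon$. If the set $\{g\ge\max g-2\epsilon\}$ has diameter greater than $\epsilon^{1/4}$, it also samples $A_{\epsilon^{5/4}}$ and updates $g$. It returns $z=\arg\max g$.

On the overwhelming event, that set contains $x^*$, and all its points satisfy $f\ge f^*-4\epsilon$. A second round thus requires $\Lambda\le16\sqrt\epsilon$. By Lemma 4 this has probability at most $L^C\sqrt\epsilon$. The expected number of evaluations is at most $L^C(\epsilon^{-2}+\epsilon^{1/2}\epsilon^{-5/2})\le L^C\epsilon^{-2}$.

Finally, $f^*-f(z)\le\|\nabla(f-g)\|_\infty|z-x^*|\le\epsilon|z-x^*|$. After one round, $|z-x^*|\le\epsilon^{1/4}$. After two rounds, $\|\nabla(f-g)\|_\infty\le\epsilon^{5/4}$. In both cases $f^*-f(z)\le C\epsilon^{5/4}$. Together with $\nabla_{J(z)}g(z)=0$, this proves (7). ∎

### A.5 Proof of Lemma 8

Abort at level $h$, and output $z_h$, if more than $N_h=Th^{2\nu}/L^2$ cells are kept. Each level then makes $O(T/L^2)$ evaluations, and there are $O(L)$ levels. From $\epsilon^2=MT^{-a}$ we get

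$$\rho^{2\nu}\ge L^{-C}M/T,\tag{24}$$

so $N_h\to\infty$ uniformly in $h\ge\rho$.

Fix a cell $Q$ of side $h$ and center $x$, and use the decomposition (13). By (14), a sufficiently large constant $C_0$ has the following property. For fixed $f_1$, the difference

$$\max_Qf-\max_{y\in\mathcal X:\ |y-x|\ge C_0h}f(y)$$

increases with $f(x)$ at rate at least $h^2$, provided the second set is nonempty.

Call $Q$ *contested* if that set is nonempty, the difference has absolute value at most $6Lh^\nu$, and (23) holds. The condition on the difference has probability at most $CLh^{\nu-2}$ given $f_1$, while (23) depends only on $f_1$. The count in Section A.4 therefore bounds the expected number of contested cells by $L^Ch^{\nu-2}$.

Suppose the pilot aborts at level $h$ on the overwhelming event. Since $N_h\to\infty$, each kept cell has another kept cell at distance at least $C_0h$ from its center. Both contain points with $f\ge f^*-6Lh^\nu$, so every kept cell is contested. By Markov's inequality, this has probability at most $L^Ch^{\nu-2}/N_h$.

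By (22), the regret of such a run is at most $2Lh^\nu$. Using (24), aborted runs on the overwhelming event contribute at most

$$\sum_{h\ge\rho}\frac{L^Ch^{2\nu-2}}{N_h}\le\frac{L^C}{T\rho^2}\le L^CM^{-1/\nu}T^{-a}=o(T^{-a}).$$

The complement of that event also contributes $o(T^{-a})$. ∎
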